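\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Uad}{U_{ad}}
\newcommand{\RR}{\mathbb{R}}

\title{A short proof of differentiability with respect to time delays in a class of reaction-diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Casas, Mateos and Tr\"oltzsch states that the solution of a semilinear parabolic equation with finitely many delays is differentiable with respect to the delays and their weights, on any finite time interval. A shorter proof is given. As in their work, the domain is $W^{2,q}$ regular with $q>d/2+1$, the derivative of the reaction term is locally bounded and bounded from below, and the history is continuous and of class $W^{1,q}$ in time. The initial value has to be compatible with the Neumann condition and the state space, as the original statement presupposes. One contraction estimate yields global existence and bounds the error of an approximate solution by its defect. Applied to the expected first-order expansion, this bound gives Fr\'echet differentiability in $W^{2,1}_q$. Neither compactness nor the implicit function theorem is used, and the only results on differential equations that are quoted concern the linear heat equation.
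\end{abstract}

\section{Introduction}
\label{S1}

This paper is concerned with the way in which the solution $y_u$ of
\begin{equation}\label{E1.1}
\partial_t y-\Delta y+R(x,t,y)=\sum_{j=1}^m\kappa_j\,y(x,t-s_j)\qquad\text{in }Q=\Omega\times(0,T)
\end{equation}
depends on the vector $u=(s,\kappa)$ of delays and weights. The history of $y$ is prescribed and its normal derivative vanishes on the boundary. The question arises when a delayed feedback is tuned so that $y_u$ follows a desired pattern. Its difficulty is that differentiating $y(x,t-s_i)$ with respect to $s_i$ costs a time derivative of $y$.

Hale and Ladeira obtained differentiability locally in time, for ordinary differential equations in \cite{HL91} and for reaction-diffusion equations in \cite{HL93}. For \eqref{E1.1} with $\partial_yR$ bounded from below, Casas, Mateos and Tr\"oltzsch \cite[Theorem 2.2]{CMT19} showed that $u\mapsto y_u$ has partial derivatives for every $T$, and they deduced optimality conditions. This is the theorem that we prove again.

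The proof in \cite{CMT19} has two layers. The first is the well-posedness theorem of \cite{CMT18}, which rests on the theory of monotone semilinear equations, H\"older estimates, Schauder's fixed point theorem and energy estimates. In the second, difference quotients are bounded, a weakly convergent subsequence is extracted, and the limit is identified by a further H\"older estimate and compact embeddings. For ordinary differential equations, Kunisch and Tr\"oltzsch \cite[Section 3]{KT24} replaced the second layer by the implicit function theorem. Their argument still starts from a separate existence theorem. It also requires that the shift $(y,s)\mapsto y(\cdot-s)$ be of class $C^1$ jointly in the function and the delay, and that the linearization be invertible. We refer also to Nishiguchi \cite{N19} for $C^1$ dependence on delays and Sobolev histories in ordinary differential equations.

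We replace both layers by one estimate. Let $E_u(y)$ be the defect of a function $y$ in \eqref{E1.1}, that is, the left-hand side minus the right-hand side. We add a large multiple $Ly$ to both sides of the equation and use the weight $e^{-\lambda t}$. The Picard map then has Lipschitz constant at most $1-1/(L+\lambda)$ in both $L^\infty$ and $L^q$, where $\lambda$ does not depend on $L$. In $L^\infty$, this produces $y_u$ on the whole interval $[0,T]$, without truncation or continuation. In $L^q$, it gives
\begin{equation}\label{E1.2}
\|y-y_u\|_{W^{2,1}_q(Q)}\le C\,\|E_u(y)\|_{L^q(Q)}
\end{equation}
for all $y$ with the right history and boundary values, uniformly for bounded $y$ and $\kappa$. If $z$ solves the formally linearized equation for an increment $h$, a direct computation shows that $E_{u+h}(y_u+z)=o(|h|)$. Hence $y_{u+h}=y_u+z+o(|h|)$ by \eqref{E1.2}. The perturbed state $y_{u+h}$ does not enter this computation, so only translations of finitely many fixed functions have to be controlled. Delays and weights are treated together, and vanishing delays are not a special case.

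The conclusion is somewhat stronger than that of \cite{CMT19}, where the difference quotients are shown to converge uniformly, and weakly in $W^{2,1}_q(Q)$. We obtain continuous Fr\'echet differentiability in the norm of this space. Our hypotheses are those of \cite{CMT19}, together with a compatibility condition on the initial value that is implicit there. It holds automatically for $q<3$, and for every $q$ it is necessary for the state to lie in the state space; see Remark \ref{R1}.

The individual devices are classical. Exponentially weighted norms go back to Bielecki \cite{B56}, and the equivalent substitution is used in \cite{CMT18,KT24}. The addition of $Ly$ comes from monotone iteration \cite{S72}. Estimating an error by a defect is a standard way to study parameter dependence in ordinary differential equations \cite[Sections I.10 and I.14]{HNW93}. The differentiability of translations in $L^q$ is also basic to \cite{CMT19,KT24,N19}. Our contribution is to combine them so that the remaining parts of the earlier proofs are not needed.

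Section \ref{S2} contains the proof, in Theorems \ref{T2.1} and \ref{T2.2}. For completeness, we then derive the optimality conditions by the adjoint calculus of \cite{CMT19}. Section \ref{S3}, which involves only the heat equation, checks that the compatibility condition is automatic for $q<3$.

\section{Analysis of the state equation and of the optimization problem}
\label{S2}

Let $\Omega\subset\RR^d$, $d\le3$, be a bounded domain with Lipschitz boundary $\Gamma$. Let $0\le a_i\le b_i$ for $1\le i\le m$, and $b=\max_ib_i<T$. We put $\Sigma=\Gamma\times(0,T)$ and $Q^-=\Omega\times(-b,0)$. For $u=(s,\kappa)$ in $U=[0,b]^m\times\RR^m$, the state equation reads
\begin{equation}\label{state}
\left\{\begin{array}{l}
\partial_ty-\Delta y+R(x,t,y)=\displaystyle\sum_{j=1}^m\kappa_j\,y(x,t-s_j)\ \text{ in }Q,\\[2mm]
\partial_ny=0\ \text{ on }\Sigma,\qquad y=y_0\ \text{ in }\bar Q^-.
\end{array}\right.
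\end{equation}
The optimization problem of \cite{CMT19} is
\[
\text{(P)}\qquad\min_{u\in\Uad}J(u)=\frac12\int_Q(y_u-y_Q)^2\,dxdt+\frac\nu2|\kappa|^2,
\]
where $\nu\ge0$ and $\Uad\subset U$ is a nonempty box given by $a_i\le s_i\le b_i$ and $\alpha_i\le\kappa_i\le\beta_i$. The bounds $\alpha_i$, $\beta_i$ may be infinite. The following hypotheses are taken from \cite{CMT19}.
\begin{itemize}
\item[(A1)] For a fixed $q>\frac d2+1$, every $y\in H^1(\Omega)$ with $\Delta y\in L^q(\Omega)$ and $\partial_ny\in W^{1-1/q,q}(\Gamma)$ lies in $W^{2,q}(\Omega)$.
\item[(A2)] The history $y_0$ lies in $C(\bar Q^-)\cap W^{1,q}(-b,0;L^q(\Omega))$, and $y_0(\cdot,0)$ lies in $W^{2-2/q,q}(\Omega)$.
\item[(A3)] $R(x,t,y)$ is measurable in $(x,t)$ and of class $C^1$ in $y$, with $R(\cdot,\cdot,0)\in L^q(Q)$. There are constants $C_R$ and $C_M$, $M>0$, such that, for almost all $(x,t)\in Q$,
\[
\partial_yR(x,t,y)\ge C_R\ \text{ for }y\in\RR,\qquad|\partial_yR(x,t,y)|\le C_M\ \text{ for }|y|\le M.
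\]
\end{itemize}
Solutions are sought in $\Y=C(\bar Q)\cap W^{2,1}_q(Q)$, where
\[
W^{2,1}_q(Q)=L^q(0,T;W^{2,q}(\Omega))\cap W^{1,q}(0,T;L^q(\Omega)).
\]
We build the initial and boundary conditions into the sets
\begin{align*}
\A&=\{y\in\Y:\ \partial_ny=0\text{ on }\Sigma,\ y(\cdot,0)=y_0(\cdot,0)\},\\
\Y_0&=\{w\in\Y:\ \partial_nw=0\text{ on }\Sigma,\ w(\cdot,0)=0\}.
\end{align*}
Elements of $\A$ are extended to $Q^-$ by $y_0$, and elements of $\Y_0$ by zero. The two pieces agree at $t=0$, so the extensions are bounded and belong to $W^{1,q}(-b,T;L^q(\Omega))$. The compatibility condition mentioned in the introduction is
\begin{itemize}
\item[(A4)] $\A$ is not empty.
\end{itemize}

\begin{remark}\label{R1}
Any solution of \eqref{state} in $\Y$ belongs to $\A$. Thus (A4) holds whenever the mapping $\Uad\to\Y$, $u\mapsto y_u$, of \cite[Theorem 2.2]{CMT19} exists, and no case of that theorem is lost. For $q<3$, (A4) follows from (A1) and (A2) by Theorem \ref{T3.1}. For $q>3$, it cannot be omitted, here or in \cite{CMT19}. Indeed, $\Y\subset C([0,T];W^{2-2/q,q}(\Omega))$, and $\partial_n$ is then continuous from $W^{2-2/q,q}(\Omega)$ to $L^q(\Gamma)$. Hence a solution in $\Y$ can exist only if $\partial_ny_0(\cdot,0)=0$.
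\end{remark}

We use three standard facts from the theory of the heat equation.
\begin{itemize}
\item[(H1)] The Neumann heat semigroup $e^{t\Delta}$ is symmetric on $L^2(\Omega)$, contractive on $L^p(\Omega)$ for $1\le p\le\infty$, and bounded analytic for $1<p<\infty$ \cite[Sections 1.3 and 1.4]{D89}.
\item[(H2)] Such a semigroup has maximal regularity \cite{L87}. That is, let $\mathcal D$ be the domain of its generator in $L^q(\Omega)$. Then $f\mapsto w$, $w(t)=\int_0^te^{(t-\rho)\Delta}f(\rho)\,d\rho$, is bounded from $L^q(Q)$ to $W^{1,q}(0,T;L^q(\Omega))\cap L^q(0,T;\mathcal D)$, and $w$ is the only solution in this space of $\partial_tw-\Delta w=f$, $w(0)=0$.
\item[(H3)] $W^{2,1}_q(Q)$ is continuously embedded in $C(\bar Q)$ for $q>\frac d2+1$ \cite[Lemma II.3.3]{LSU68}.
\end{itemize}
By (A1), $\mathcal D=\{y\in W^{2,q}(\Omega):\partial_ny=0\}$, and the norms are equivalent by the closed graph theorem. (The case $q<2$ occurs only if $\Omega$ is an interval, where this is elementary.) Substituting $e^{Lt}w$ for $w$, we see that for each $L\ge0$ the operator $\partial_t-\Delta+L:\Y_0\to L^q(Q)$ has the bounded inverse
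\begin{equation}\label{duhamel}
(S_Lf)(t)=\int_0^te^{-L(t-\rho)}e^{(t-\rho)\Delta}f(\rho)\,d\rho .
\end{equation}

We abbreviate $R(x,t,y)$ and $\partial_yR(x,t,y)$ to $R(y)$ and $R'(y)$. For a function $y$ on $\Omega\times(-b,T)$, we define the following functions on $Q$:
\begin{gather*}
(\tau_\rho y)(x,t)=y(x,t-\rho),\qquad D_uy=\sum_{j=1}^m\kappa_j\tau_{s_j}y,\\
E_u(y)=\partial_ty-\Delta y+R(y)-D_uy.
\end{gather*}
Then $E_u$ maps $\A$ into $L^q(Q)$, and \eqref{state} says that $y\in\A$ and $E_u(y)=0$. Finally, let $U_r=\{u\in U:\sum_j|\kappa_j|\le r\}$.

\begin{theorem}\label{T2.1}
Assume (A1)--(A4). For each $u\in U$, equation \eqref{state} has exactly one solution $y_u\in\Y$. For all $r,M>0$ there is a constant $C$ such that
\begin{equation}\label{stab}
\|y-y_u\|_\Y\le C\,\|E_u(y)\|_{L^q(Q)}
\end{equation}
whenever $u\in U_r$, $y\in\A$ and $|y|\le M$ in $Q$.
\end{theorem}

\begin{proof}
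Let $u\in U_r$. Choose $\ell\in\A$ and put $\phi=\ell-S_0(\partial_t\ell-\Delta\ell+R(0))\in\A$. Its defect $E_u(\phi)=R(\phi)-R(0)-D_u\phi$ satisfies $|E_u(\phi)|\le\gamma$ almost everywhere, with a constant $\gamma$ independent of $u\in U_r$. Since $M$ may be enlarged, we can fix, in this order,
\[
\lambda=1+r+|C_R|,\qquad M\ge\|\phi\|_{C(\bar Q)}+\gamma e^{\lambda T},\qquad L=C_M,\qquad\theta=1-\frac1{L+\lambda}.
\]
For $p\in\{q,\infty\}$, let $\|f\|_p=\|e^{-\lambda t}f\|_{L^p(Q)}$. From \eqref{duhamel}, (H1) and Young's inequality for the kernel $e^{-(L+\lambda)t}$, we get
\begin{equation}\label{SL}
\|S_Lf\|_p\le\frac1{L+\lambda}\,\|f\|_p .
\end{equation}
Put $N(y)=Ly-R(y)+D_uy$, so that $E_u(y)=(\partial_t-\Delta+L)y-N(y)$. If $y$ and $\tilde y$ are measurable, equal to $y_0$ in $Q^-$ and bounded by $M$ in $Q$, then
\begin{equation}\label{NL}
\|N(y)-N(\tilde y)\|_p\le(L+|C_R|+r)\|y-\tilde y\|_p=\theta(L+\lambda)\|y-\tilde y\|_p .
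\end{equation}
Indeed, $0\le L-R'\le L+|C_R|$ on $[-M,M]$, and $\|\tau_\rho w\|_p\le\|w\|_p$ for $0\le\rho\le b$ if $w$ vanishes in $Q^-$.

To prove existence, we take $p=\infty$. On the ball $B=\{w\in L^\infty(Q):\|w\|_\infty\le\gamma\}$, whose elements are extended by zero to $Q^-$, define
\[
\Phi(w)=S_L\big(N(\phi+w)-N(\phi)-E_u(\phi)\big).
\]
For $w\in B$ we have $|\phi+w|\le M$ in $Q$. By \eqref{SL} and \eqref{NL}, $\Phi$ is Lipschitz with constant $\theta<1$, and $\|\Phi(0)\|_\infty\le(1-\theta)\gamma$. So $\Phi$ is a contraction of $B$ into itself. Its fixed point $w$ lies in the range $\Y_0$ of $S_L$, and $y_u=\phi+w\in\A$ satisfies $(\partial_t-\Delta+L)y_u=N(y_u)$. This means $E_u(y_u)=0$.

To prove \eqref{stab}, we take $p=q$. Let $y\in\A$ with $|y|\le M$ in $Q$. Then
\[
y-y_u=S_Lf,\qquad f=E_u(y)+N(y)-N(y_u).
\]
By \eqref{NL} and \eqref{SL}, $\|f\|_q\le\|E_u(y)\|_q+\theta\|f\|_q$, that is, $\|f\|_q\le(L+\lambda)\|E_u(y)\|_q$. Hence \eqref{stab} holds with
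\begin{equation}\label{const}
C=(L+\lambda)\,e^{\lambda T}\,\|S_L\|_{L^q(Q)\to\Y}.
\end{equation}
Given two solutions, we choose $M$ so that it bounds both, and \eqref{stab} shows that they coincide.
\end{proof}

The theorem covers linear equations. Let $c\in L^\infty(Q)$ and $f\in L^q(Q)$, and take $y_0=0$ and $R(x,t,y)=c(x,t)y-f(x,t)$. We find that $\partial_t-\Delta+c-D_u$ maps $\Y_0$ bijectively onto $L^q(Q)$. The choice $f=0$ gives
\begin{equation}\label{lin}
\|w\|_\Y\le C\,\|\partial_tw-\Delta w+cw-D_uw\|_{L^q(Q)}\qquad\text{for }w\in\Y_0,\ u\in U_r .
\end{equation}
By \eqref{const}, this constant is uniform for $c$ in a bounded subset of $L^\infty(Q)$. In particular, for the original nonlinearity $R$, the linearized operator
\[
\Lambda_u=\partial_t-\Delta+R'(y_u)-D_u:\ \Y_0\to L^q(Q)
\]
is bijective.

We come to the main theorem. Derivatives are taken with increments that remain in $U$, so they are one-sided at $s_i=0$ and $s_i=b$.

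\begin{theorem}\label{T2.2}
Assume (A1)--(A4). The mapping $G:U\to\Y$, $G(u)=y_u$, is continuously Fr\'echet differentiable. Its partial derivatives $z_i=\partial_{s_i}G(u)$ and $\eta_i=\partial_{\kappa_i}G(u)$ are the unique solutions in $\Y_0$ of
\begin{align}
\partial_tz_i-\Delta z_i+\partial_yR(x,t,y_u)z_i&=\sum_{j=1}^m\kappa_jz_i(x,t-s_j)-\kappa_i\partial_ty_u(x,t-s_i),\label{zi}\\
\partial_t\eta_i-\Delta\eta_i+\partial_yR(x,t,y_u)\eta_i&=\sum_{j=1}^m\kappa_j\eta_i(x,t-s_j)+y_u(x,t-s_i).\label{etai}
\end{align}
\end{theorem}

\begin{proof}
For $w\in W^{1,q}(-b,T;L^q(\Omega))$ and $0\le\rho\le b$, we have $\tau_\rho w=w-\int_0^\rho\tau_\xi\partial_tw\,d\xi$ in $L^q(Q)$. The integrand is continuous in $\xi$, by the continuity of translations in $L^q$. Therefore, for each fixed $w$, the mapping $u\mapsto D_uw$ is of class $C^1$ from $U$ to $L^q(Q)$, with
\begin{equation}\label{shift}
\partial_{s_i}D_uw=-\kappa_i\tau_{s_i}\partial_tw,\qquad\partial_{\kappa_i}D_uw=\tau_{s_i}w .
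\end{equation}

Fix $u\in U$ and write $y=y_u$. Since $\Lambda_u$ is bijective, \eqref{zi} and \eqref{etai} define $z_i,\eta_i\in\Y_0$. For $h=(\sigma,k)$ with $u+h\in U$ and $|h|\le1$, put
\[
z=\sum_{i=1}^m(\sigma_iz_i+k_i\eta_i),\qquad g=\Lambda_uz=\sum_{i=1}^m\big(k_i\tau_{s_i}y-\sigma_i\kappa_i\tau_{s_i}\partial_ty\big).
\]
Then $y+z\in\A$ and $\|z\|_{C(\bar Q)}=O(|h|)$. The equations $E_u(y)=0$ and $\Lambda_uz=g$ give
\begin{align*}
E_{u+h}(y+z)={}&\big[R(y+z)-R(y)-R'(y)z\big]\\
&-\big[D_{u+h}y-D_uy-g\big]-\big[D_{u+h}z-D_uz\big].
\end{align*}
Each bracket is $o(|h|)$ in $L^q(Q)$ as $h\to0$. The first equals $z\int_0^1(R'(y+\xi z)-R'(y))\,d\xi$, and the integral tends to zero in $L^q(Q)$ by (A3) and dominated convergence. The second is the first-order Taylor remainder in \eqref{shift} for $w=y$. The third equals
\[
\sum_{i=1}^m\big(\sigma_i(D_{u+h}-D_u)z_i+k_i(D_{u+h}-D_u)\eta_i\big),
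\]
and $(D_{u+h}-D_u)w\to0$ for each of the fixed functions $w=z_i,\eta_i$. Now \eqref{stab}, applied at $u+h$ with $r$ and $M$ independent of $h$, yields
\[
\|y_{u+h}-y_u-z\|_\Y\le C\,\|E_{u+h}(y+z)\|_{L^q(Q)}=o(|h|).
\]
Thus $G$ is Fr\'echet differentiable, with the stated partial derivatives.

To see that these are continuous, let $\zeta_u$ be one of them. It solves $\Lambda_u\zeta_u=f_u$, where $f_u=-\kappa_i\tau_{s_i}\partial_ty_u$ or $f_u=\tau_{s_i}y_u$. Let $v\to u$ in $U$. Then $y_v\to y_u$ in $\Y$. Translations are uniformly bounded and strongly continuous, so $f_v\to f_u$ in $L^q(Q)$. Using dominated convergence for $R'(y_v)$, we also get $\Lambda_v\zeta_u\to\Lambda_u\zeta_u=f_u$. By \eqref{lin}, $\|\zeta_v-\zeta_u\|_\Y\le C\|f_v-\Lambda_v\zeta_u\|_{L^q(Q)}\to0$.
\end{proof}

The results of \cite[Theorems 2.3--2.5]{CMT19} on (P) now follow in the usual way. We take $y_Q\in L^2(Q)\cap L^q(Q)$, which is necessary for $J$ to be finite and for the adjoint state to lie in $\Y$.

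\begin{theorem}\label{T2.3}
Assume (A1)--(A4) and $y_Q\in L^2(Q)\cap L^q(Q)$. For each $u\in U$, the adjoint equation
\begin{equation}\label{adj}
\left\{\begin{array}{l}
-\partial_t\varphi-\Delta\varphi+\partial_yR(x,t,y_u)\varphi=y_u-y_Q+\displaystyle\sum_{j=1}^m\kappa_j\varphi(x,t+s_j)\ \text{ in }Q,\\[2mm]
\partial_n\varphi=0\ \text{ on }\Sigma,\qquad\varphi=0\ \text{ for }t\ge T
\end{array}\right.
\end{equation}
has exactly one solution $\varphi_u\in\Y$. The functional $J$ is of class $C^1$ on $U$, and
\begin{align}
\partial_{s_i}J(u)&=-\kappa_i\int_Q\varphi_u(x,t)\,\partial_ty_u(x,t-s_i)\,dxdt,\label{Js}\\
\partial_{\kappa_i}J(u)&=\nu\kappa_i+\int_Q\varphi_u(x,t)\,y_u(x,t-s_i)\,dxdt.\label{Jk}
\end{align}
\end{theorem}

\begin{proof}
Replacing $t$ by $T-t$ turns \eqref{adj} into a linear equation of the type solved after Theorem \ref{T2.1}, with $c(x,t)=\partial_yR(x,T-t,y_u(x,T-t))$. This gives $\varphi_u$. Let $w\in\Y_0$. Since $w=0$ for $t\le0$ and $\varphi_u=0$ for $t\ge T$, the functions $\varphi_u(x,t+s_j)w(x,t)$ and $\varphi_u(x,t)w(x,t-s_j)$ have the same integral over $Q$. Multiplying \eqref{adj} by $w$ and integrating by parts, we therefore obtain
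\[
\int_Q(y_u-y_Q)\,w\,dxdt=\int_Q\varphi_u\,\Lambda_uw\,dxdt .
\]
Theorem \ref{T2.2} and the chain rule show that $J$ is of class $C^1$. The choices $w=z_i$ and $w=\eta_i$ give \eqref{Js} and \eqref{Jk}.
\end{proof}

\begin{theorem}\label{T2.4}
Let the assumptions of Theorem \ref{T2.3} hold. If $\nu>0$, or if all $\alpha_i$ and $\beta_i$ are finite, then {\rm(P)} has a solution. In any case, every local solution $\bar u=(\bar s,\bar\kappa)$ satisfies
\[
\partial_{s_i}J(\bar u)\,(s_i-\bar s_i)\ge0,\qquad\partial_{\kappa_i}J(\bar u)\,(\kappa_i-\bar\kappa_i)\ge0
\]
for all $(s,\kappa)\in\Uad$ and $1\le i\le m$, with the derivatives given by \eqref{Js} and \eqref{Jk}.
\end{theorem}

\begin{proof}
The function $J$ is continuous on the closed set $\Uad\subset\RR^{2m}$. Under either condition its sublevel sets in $\Uad$ are bounded, so it attains its minimum. The inequalities follow by varying one coordinate of $\bar u$ within the box $\Uad$.
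\end{proof}

\section{Compatibility of the initial value}
\label{S3}

This section justifies the statement on $q<3$ in Remark \ref{R1}; it is not used in the proofs above. In \cite{CMT19}, the corresponding regularity is quoted from linear parabolic theory. The classical result is as follows: if $\Gamma$ is of class $C^2$, $q\ne3$ and $v_0\in W^{2-2/q,q}(\Omega)$, with $\partial_nv_0=0$ in case $q>3$, then the Neumann heat equation with initial value $v_0$ has a solution in $W^{2,1}_q(Q)$ \cite{DHP07}. Since (A1) allows corners, we supply an argument for Lipschitz domains. It uses the real interpolation identity
\begin{equation}\label{interp}
\big(L^q(\Omega),W^{1,q}_0(\Omega)\big)_{\vartheta,q}=W^{\vartheta,q}(\Omega),\qquad0<\vartheta<1/q,
\end{equation}
which holds on bounded Lipschitz domains for $1<q<\infty$; see \cite{BE19}.

\begin{theorem}\label{T3.1}
If (A1) and (A2) hold with $q<3$, then (A4) holds.
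\end{theorem}

\begin{proof}
For $d=1$, the classical result applies. So let $d\ge2$, hence $2<q<3$. Put $v_0=y_0(\cdot,0)$ and $\ell(t)=e^{t\Delta}v_0$. In view of (H1), (H3) and the description of $\mathcal D$, it suffices to show that $\partial_t\ell=\Delta\ell\in L^q(Q)$.

Let $p=q/(q-1)\in(1,2)$, $g\in L^2(\Omega)$, $\psi=e^{t\Delta}g$ and $\psi_\varepsilon=(\psi^2+\varepsilon)^{1/2}$. All norms below are taken on $\Omega$. Testing $-\Delta\psi$ with $\psi\psi_\varepsilon^{p-2}$ gives
\[
(p-1)\int_\Omega\psi_\varepsilon^{p-2}|\nabla\psi|^2\,dx\le\|\Delta\psi\|_{L^p}\|\psi\|_{L^p}^{p-1}.
\]
By H\"older's inequality, the integral is at least $\|\nabla\psi\|_{L^p}^2\|\psi_\varepsilon\|_{L^p}^{p-2}$. Letting $\varepsilon\to0$ and using the analyticity in (H1), we obtain
\[
(p-1)\|\nabla\psi\|_{L^p}^2\le\|\Delta\psi\|_{L^p}\|\psi\|_{L^p}\le Ct^{-1}\|g\|_{L^p}^2 .
\]
For any splitting $\nabla v_0=F_0+F_1$ with $F_0\in L^q(\Omega)^d$ and $F_1\in W^{1,q}_0(\Omega)^d$, symmetry of the semigroup gives
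\[
\int_\Omega g\,\Delta\ell(t)\,dx=-\int_\Omega\nabla v_0\cdot\nabla\psi\,dx=\int_\Omega\big(\psi\operatorname{div}F_1-F_0\cdot\nabla\psi\big)\,dx .
\]
By duality, $\|\Delta\ell(t)\|_{L^q}\le Ct^{-1/2}K(t^{1/2})$, where $K(\rho)$ is the infimum of $\|F_0\|_{L^q}+\rho\|F_1\|_{W^{1,q}}$ over all splittings. With $\vartheta=1-2/q$ and $t=\rho^2$, it follows that
\[
\int_0^T\|\Delta\ell(t)\|_{L^q}^q\,dt\le C\int_0^\infty\big(\rho^{-\vartheta}K(\rho)\big)^q\,\frac{d\rho}\rho .
\]
The right-hand side is finite by \eqref{interp}, because $\nabla v_0\in W^{\vartheta,q}(\Omega)^d$ and $0<\vartheta<1/q$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BE19} S. Bechtel and M. Egert, Interpolation theory for Sobolev functions with partially vanishing trace on irregular open sets, \emph{J. Fourier Anal. Appl.} 25 (2019), 2733--2781.

\bibitem{B56} A. Bielecki, Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires, \emph{Bull. Acad. Polon. Sci. Cl. III} 4 (1956), 261--264.

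\bibitem{CMT18} E. Casas, M. Mateos and F. Tr\"oltzsch, Measure control of a semilinear parabolic equation with a nonlocal time delay, \emph{SIAM J. Control Optim.} 56 (2018), 4434--4460.

\bibitem{CMT19} E. Casas, M. Mateos and F. Tr\"oltzsch, Optimal time delays in a class of reaction-diffusion equations, \emph{Optimization} 68 (2019), 255--278. We refer to the version arXiv:1805.01914.

\bibitem{D89} E. B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

\bibitem{DHP07} R. Denk, M. Hieber and J. Pr\"uss, Optimal $L^p$-$L^q$-estimates for parabolic boundary value problems with inhomogeneous data, \emph{Math. Z.} 257 (2007), 193--224.

\bibitem{HNW93} E. Hairer, S. P. N{\o}rsett and G. Wanner, \emph{Solving Ordinary Differential Equations I}, 2nd ed., Springer, 1993.

\bibitem{HL91} J. K. Hale and L. A. C. Ladeira, Differentiability with respect to delays, \emph{J. Differential Equations} 92 (1991), 14--26.

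\bibitem{HL93} J. K. Hale and L. A. C. Ladeira, Differentiability with respect to delays for a retarded reaction-diffusion equation, \emph{Nonlinear Anal.} 20 (1993), 793--801.

\bibitem{KT24} K. Kunisch and F. Tr\"oltzsch, Second order analysis for the optimal selection of time delays, arXiv:2405.14775, 2024.

\bibitem{LSU68} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{L87} D. Lamberton, \'Equations d'\'evolution lin\'eaires associ\'ees \`a des semi-groupes de contractions dans les espaces $L^p$, \emph{J. Funct. Anal.} 72 (1987), 252--262.

\bibitem{N19} J. Nishiguchi, $C^1$-smooth dependence on initial conditions and delay: spaces of initial histories of Sobolev type, and differentiability of translation in $L^p$, arXiv:1907.06294, 2019.

\bibitem{S72} D. H. Sattinger, Monotone methods in nonlinear elliptic and parabolic boundary value problems, \emph{Indiana Univ. Math. J.} 21 (1972), 979--1000.

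\end{thebibliography}

\end{document}
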